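# Approximation by neural networks with free centers and the additive energy of the spectrum

Claude

*Autonomous unpublished manuscript*

**Keywords:** Neural networks; Scattered centers; Reproducing kernel; Trigonometric polynomials; Additive energy

**Abstract.** We determine when feed-forward neural networks (FNNs) $\sum_{j=1}^n c_j\phi(x-x_j)$ with freely placed centers are essentially more economical than trigonometric polynomials. The polynomials with spectrum $\Gamma\subset\mathbb Z^d$ can all be approximated in $L^2$, to a fixed relative accuracy, with $o(|\Gamma|)$ neurons if and only if the additive energy of $\Gamma$ is $o(|\Gamma|^3)$. The estimates are quantitative and independent of $d$, and the lower bound holds for every activation function and unrestricted weights. We deduce that the optimal order on Sobolev classes is exactly $n^{-r/d}$, which removes the logarithmic gap in Maiorov's lower bound. Among kernels with regularly decaying eigenvalues, we also characterize those whose networks outperform all linear methods on the native space.

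## 1. Introduction

Feed-forward neural networks (FNNs) with one hidden layer are dense in the usual function spaces under weak assumptions on the activation function [7]. The harder question is that of complexity: how many neurons does a given accuracy require? We study it for the networks

$$\mathcal N_n(\phi):=\Big\{\sum_{j=1}^n c_j\phi(\cdot-x_j):\ c_j\in\mathbb R,\ x_j\in\mathbb T^d\Big\},\qquad \mathbb T=\mathbb R/2\pi\mathbb Z,\tag{1}$$

which arise in kernel learning and in scattered data fitting.

Upper bounds for (1) usually pass through trigonometric polynomials. One approximates the target by a polynomial, writes the polynomial as a convolution with $\phi$, and discretizes the integral. Mhaskar and Micchelli [17] did this on grids, and Dinh Dũng, Micchelli and Huy [9,10] on sparse grids. Lin, Guo, Cao and Xu [14], whose paper is our starting point, took this route for scattered centers and even activation functions with positive Fourier coefficients. Their aim was to describe the power of FNNs by the error of best trigonometric approximation. All these constructions spend about one neuron or more on each frequency. This raises the question whether trigonometric approximation is the right measure, or whether well-placed centers can do substantially better.

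The known lower bounds do not decide this. Using Warren's theorem [23], Maiorov [15] obtained lower bounds that hold for every activation function, but they miss the upper bounds by a logarithmic factor. The same gap appears in [9,10]. For example, the lower bound of [10] for the Korobov class of order $r$ is smaller than the Kolmogorov width by the factor $(\log n)^r$, even for $d=1$.

We show that the answer depends on the arithmetic of the spectrum. For a finite nonempty set $\Gamma=-\Gamma\subset\mathbb Z^d$, put

$$\mathcal E(\Gamma):=\#\{(k_1,k_2,k_3,k_4)\in\Gamma^4:\ k_1+k_2=k_3+k_4\},\qquad K=K(\Gamma):=\frac{|\Gamma|^3}{\mathcal E(\Gamma)}.$$

The number $\mathcal E(\Gamma)$ is the additive energy of $\Gamma$. Let $n(\Gamma,\varepsilon)$ be the least $n$ for which there is a $\phi\in L^2$ such that every polynomial $f$ with spectrum in $\Gamma$ admits a $g\in\mathcal N_n(\phi)$ with $\|f-g\|_2\le\varepsilon\|f\|_2$. Our main result (Theorems 1 and 2) is that, for $0<\varepsilon\le1/2$ and with absolute constants,

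$$\frac{c}{K^{C}}\ \le\ \frac{n(\Gamma,\varepsilon)}{|\Gamma|}\ \le\ C\,\frac{\log\big(\varepsilon^{-1}\log(eK)\big)}{\log(eK)}.\tag{2}$$

Thus networks save an unbounded factor over polynomials exactly when $K\to\infty$. From this and its proof we derive the exact order of approximation of Sobolev classes (Theorem 3), and a criterion for networks with a given kernel to beat Kolmogorov widths (Theorem 4). To our knowledge, the connection between the complexity of FNNs and additive energy is new.

The upper bound rests on a central limit phenomenon. If $K$ is large, a polynomial that depends in a Lipschitz way on a Gaussian vector has nearly Gaussian values at most points, so it cannot be both bounded and large in $L^2$. This is in the spirit of Sudakov's theorem on typical marginals [20], and we prove it with the Stein kernel of Chatterjee [6] and Nourdin and Peccati [18]. For two-dimensional hyperbolic crosses, the scarcity of bounded polynomials is known from the volume estimates of Kashin and Temlyakov (see [22]). We also use the projection of a Gaussian vector onto a convex set, as in Rothvoss [19], and Maurey's sampling argument (see [2,16]).

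The lower bound follows Maiorov in counting sign patterns. We remove the logarithm by dividing the count by the $n!$ permutations of the neurons, which becomes possible after labeling the centers by the polynomial partitioning of Guth and Katz [12]. The Balog–Szemerédi–Gowers and Freiman theorems then extend the bound to all spectra of large energy.

## 2. Approximating trigonometric polynomials by FNNs with few neurons

This section proves the upper bound in (2). Functions and measures are real, and $\mathbb T^d$ carries normalized Lebesgue measure. We write $\hat f_k$ for Fourier coefficients and $\|\mu\|$ for the total variation of a measure.

Fix $\Gamma$ as above and put $N=|\Gamma|$. Then $1\le K\le N$, and $K\le|\Gamma+\Gamma|/N$ by the Cauchy–Schwarz inequality. Let $\mathcal T(\Gamma)$ be the $N$-dimensional space of polynomials with spectrum in $\Gamma$, and let $P_\Gamma$ be the orthogonal projection onto it. With

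$$D(x):=\sum_{k\in\Gamma}e^{ik\cdot x},\qquad D_x:=D(\cdot-x),$$

we have $f(x)=\langle f,D_x\rangle$ for $f\in\mathcal T(\Gamma)$, and $\|D_x\|_2^2=N$.

Let $z,z'$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $z_t=tz+\sqrt{1-t^2}\,z'$. For Lipschitz functions $u,v:\mathbb R^n\to\mathbb R$, the Gaussian covariance identity [4] states that

$$\operatorname{Cov}(u(z),v(z))=\int_0^1\mathbb E\langle\nabla u(z),\nabla v(z_t)\rangle\,dt.\tag{3}$$

In particular, $\operatorname{Var}u(z)\le\operatorname{Lip}(u)^2$.

A centered Gaussian variable $X$ satisfies $\mathbb E[X\psi(X)]=\mathbb EX^2\,\mathbb E\psi'(X)$. The first lemma shows that the values of a random polynomial almost satisfy this identity.

**Lemma 1.** *Let $F:\mathbb R^n\to\mathcal T(\Gamma)$ be odd and $L$-Lipschitz for the $L^2$ norm, and write $F_x=F(z)(x)$. Let $\psi\in C^1(\mathbb R)$, where $0\le\psi'\le1$ and $\psi'$ is $\lambda$-Lipschitz. Then*

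$$\int_{\mathbb T^d}\big|\mathbb E[F_x\psi(F_x)]-\mathbb EF_x^2\ \mathbb E\psi'(F_x)\big|\,dx\le2\lambda^{1/2}(L^2N)^{5/4}K^{-1/4}.$$

**Proof.** The differential $F'$ exists almost everywhere and has operator norm at most $L$. Define an operator on $\mathcal T(\Gamma)$ by

$$\tau=\tau(z):=F'(z)\int_0^1\mathbb E_{z'}\,F'(z_t)^*\,dt.$$

Its operator norm is at most $L^2$, so its Hilbert–Schmidt norm satisfies $\|\tau\|_{HS}\le L^2\sqrt N$. Since $\mathbb EF_x=0$ and $\nabla F_x=F'(z)^*D_x$, identity (3) gives

$$\mathbb E[F_x\psi(F_x)]=\mathbb E\big[\psi'(F_x)\langle\tau D_x,D_x\rangle\big],\qquad \mathbb EF_x^2=\mathbb E\langle\tau D_x,D_x\rangle.$$

Let $\Delta(x)$ be the expression inside the absolute value in the lemma, and put

$$h(x):=\operatorname{sgn}\Delta(x)\,\big(\psi'(F_x)-\mathbb E\psi'(F_x)\big),\qquad S:=\int h(x)\,D_x\otimes D_x\,dx.$$

Then

$$\int|\Delta(x)|\,dx=\mathbb E\langle\tau,S\rangle_{HS}\le L^2\sqrt N\,\big(\mathbb E\|S\|_{HS}^2\big)^{1/2}.\tag{4}$$

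Let $R_k$ be the number of representations of $k$ as an ordered sum of two elements of $\Gamma$. These numbers are the Fourier coefficients of $D^2$, and $\sum_kR_k^2=\mathcal E(\Gamma)$. With $p_k:=\mathbb E|\hat h_k|^2$, we have

$$\mathbb E\|S\|_{HS}^2=\mathbb E\iint h(x)h(y)D(x-y)^2\,dx\,dy=\sum_kR_kp_k.$$

Since $|h|\le1$, we have $\sum_kp_k\le1$. The real and imaginary parts of $\hat h_k$ are centered $\lambda L$-Lipschitz functions of $z$, so $p_k\le2\lambda^2L^2$. Hence $\sum_kp_k^2\le2\lambda^2L^2$, and

$$\mathbb E\|S\|_{HS}^2\le\sqrt2\,\lambda L\,\mathcal E(\Gamma)^{1/2}=\sqrt2\,\lambda L\,N^{3/2}K^{-1/2}.$$

Inserting this in (4) proves the lemma. □

Gaussian variables are unbounded, and this leads to the following restriction.

**Lemma 2.** *Let $G:\mathbb R^n\to L^2(\mathbb T^d)$ be odd and $L$-Lipschitz. Suppose that $\|G(z)\|_\infty\le1$ and $\|G(z)-P_\Gamma G(z)\|_2\le\eta$ for all $z$. If $\sigma^2:=\mathbb E\|G(z)\|_2^2>0$, then*

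$$e^{-16/\sigma^2}\le\eta+(L^2N)^{5/4}K^{-1/4}.$$

**Proof.** Put $\lambda=4/\sigma^2\ge4$ and $F=P_\Gamma G$. Let $\psi$ be the primitive of $\min\{e^{\lambda(t-1)},1\}$ that vanishes at $-\infty$. Lemma 1 applies to $F$ and $\psi$. On $[-1,1]$ we have $\psi=\psi'/\lambda$ and $\psi'\ge e^{-2\lambda}$.

Take a jointly measurable version $G_x$ of $G(z)(x)$. Since $|G_x|\le1$,

$$|G_x\psi(G_x)-F_x\psi(F_x)|\le|G_x-F_x|(1+|F_x|),$$

$$\big|\mathbb EG_x^2\,\mathbb E\psi'(G_x)-\mathbb EF_x^2\,\mathbb E\psi'(F_x)\big|\le\lambda\,\mathbb E|G_x-F_x|+\mathbb E|G_x^2-F_x^2|.$$

Because $\|F(z)\|_2\le1$, the integrals over $x$ of the right-hand sides are at most $2\eta$ and $(\lambda+2)\eta$. Lemma 1 therefore gives

$$\int\big|\mathbb EG_x^2\,\mathbb E\psi'(G_x)-\mathbb E[G_x\psi(G_x)]\big|\,dx\le5\lambda\big(\eta+(L^2N)^{5/4}K^{-1/4}\big).\tag{5}$$

The function $x\mapsto\mathbb EG_x^2$ has values in $[0,1]$ and mean $4/\lambda$. So it is at least $2/\lambda$ on a set of measure at least $2/\lambda$. Since $G_x\psi(G_x)\le\psi'(G_x)/\lambda$, the integrand in (5) is at least $\lambda^{-1}e^{-2\lambda}$ on this set. Consequently

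$$\eta+(L^2N)^{5/4}K^{-1/4}\ge\tfrac25\lambda^{-3}e^{-2\lambda}\ge e^{-4\lambda}.\qquad\square$$

We apply this to Gaussian averages. Let $\mathcal F=-\mathcal F$ be a convex set of continuous functions with $\|f\|_\infty\le1$, and define

$$\rho_n(\mathcal F):=\sup_{x_1,\dots,x_n}\ \frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{j=1}^nz_jf(x_j).$$

**Lemma 3.** *Suppose that $\|f-P_\Gamma f\|_2\le\eta$ for all $f\in\mathcal F$. Let $x_1,\dots,x_n$ and $\rho>0$ satisfy $\mathbb E\sup_{f\in\mathcal F}\sum_jz_jf(x_j)\ge\rho n$. Suppose also that*

$$\sum_jz_jf(x_j)\le\xi_1(z)\|f\|_2+\xi_2(z)\qquad(f\in\mathcal F,\ z\in\mathbb R^n),\tag{6}$$

*where $\xi_1,\xi_2\ge0$, $\mathbb E\xi_1^2\le Hn^2$ and $\mathbb E\xi_2\le\rho n/4$. Then*

$$e^{-256H/\rho^2}\le\eta+\Big(\frac{4N}{\rho^2n}\Big)^{5/4}K^{-1/4}.\tag{7}$$

*In particular, the set $\mathcal B=\{f\in\mathcal T(\Gamma):\|f\|_\infty\le1\}$ satisfies*

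$$\rho_n(\mathcal B)\le33\sqrt{\frac{N}{n\log(eK)}}.\tag{8}$$

**Proof.** In the Hilbert space $\mathbb R^n\oplus L^2$, let $\mathcal C$ be the closure of

$$\big\{\big((f(x_j))_{j\le n},\sqrt n\,f\big):\ f\in\mathcal F\big\}.$$

Let $(y(z),\sqrt n\,G(z))$ be the point of $\mathcal C$ nearest to $(2z/\rho,0)$. The projection onto a closed symmetric convex set is odd and $1$-Lipschitz. Hence $G$ satisfies the hypotheses of Lemma 2 with $L^2=4/(\rho^2n)$, provided $\sigma>0$.

The nearest point maximizes $(4/\rho)\langle z,y\rangle-|y|^2-n\|G\|_2^2$ over $\mathcal C$, and $|y|^2+n\|G\|_2^2\le2n$ on $\mathcal C$. Therefore

$$\langle z,y(z)\rangle\ge\sup_{f\in\mathcal F}\sum_jz_jf(x_j)-\frac{\rho n}2.$$

Inequality (6) passes to the closure. Taking expectations, we obtain

$$\frac{\rho n}2\le\mathbb E\langle z,y(z)\rangle\le\sigma\sqrt H\,n+\frac{\rho n}4.$$

Thus $\sigma^2\ge\rho^2/(16H)$, and Lemma 2 gives (7).

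For $\mathcal F=\mathcal B$, take $\eta=0$, $\xi_2=0$, $\xi_1=\|\sum_jz_jD_{x_j}\|_2$ and $H=N/n$. Put $a=N/(\rho^2n)$. Then $a\ge1$, because $\rho n\le\mathbb E\xi_1\le\sqrt{nN}$. By (7),

$$K^{1/4}\le(4a)^{5/4}e^{256a}\le e^{261a}.$$

Hence $\log(eK)\le1045a$, which gives (8). □

The next lemma is standard.

**Lemma 4.** *For every measure $\mu$ there is a measure $\nu$ supported on at most $n$ points such that*

$$\sup_{f\in\mathcal F}\Big|\int f\,d(\mu-\nu)\Big|\le3\rho_n(\mathcal F)\|\mu\|.$$

*There is also such a measure with $\|D*(\mu-\nu)\|_2\le\sqrt{N/n}\,\|\mu\|$.*

**Proof.** Assume $\|\mu\|=1$ and put $s=d\mu/d|\mu|$. Draw $x_1,\dots,x_n$ independently from $|\mu|$, and set $\nu=n^{-1}\sum_js(x_j)\delta_{x_j}$. By symmetrization and the comparison of Rademacher and Gaussian averages [13, Chapters 4 and 6], the supremum has expectation at most $2\sqrt{\pi/2}\,\rho_n(\mathcal F)$. By independence, $\mathbb E\|D*(\mu-\nu)\|_2^2\le N/n$. □

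We can now construct the networks.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $f\in\mathcal T(\Gamma)$ and $0<\varepsilon\le1/2$ there is a $g\in\mathcal N_n(D)$ with $\|f-g\|_2\le\varepsilon\|f\|_2$, where*

$$n\le C\,\frac{N}{\log(eK)}\,\log\frac{\log(eK)}{\varepsilon}.$$

**Proof.** Let $m=\lceil4\cdot10^4N/\log(eK)\rceil$. Then $3\rho_m(\mathcal B)\le1/2$ by (8). Also $m\le CN/\log(eK)$, because $\log(eK)\le N$.

Given a measure $\mu$, Lemma 4 provides a measure $\nu$ on at most $m$ points such that $\mu-\nu$ has norm at most $\|\mu\|/2$ as a functional on $(\mathcal T(\Gamma),\|\cdot\|_\infty)$. By the Hahn–Banach theorem, this functional is represented by a measure $\mu'$ with $\|\mu'\|\le\|\mu\|/2$. Testing on the functions $D_x$ gives

$$D*\mu=D*\nu+D*\mu'.$$

Start with $d\mu=f\,dx$, so that $D*\mu=f$ and $\|\mu\|\le\|f\|_2$. After $t$ such steps,

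$$f=g_t+D*\mu_t,\qquad g_t\in\mathcal N_{tm}(D),\qquad\|\mu_t\|\le2^{-t}\|f\|_2.$$

By the second part of Lemma 4, a further $m$ neurons approximate $D*\mu_t$ with error at most

$$2^{-t}\sqrt{N/m}\,\|f\|_2\le2^{-t}\sqrt{\log(eK)}\,\|f\|_2.$$

It remains to take $t=\lceil\log_2(\varepsilon^{-1}\sqrt{\log(eK)})\rceil$ and $n=(t+1)m$. □

## 3. Lower bounds for FNNs with arbitrary activation functions

We use the following consequence of Warren's theorem [23, Theorem 2]. For $S\ge\ell$ real polynomials of degree at most $q\ge1$ in $\ell$ variables, the set on which none of them vanishes has at most $(8eqS/\ell)^\ell$ connected components. We first derive a version with weighted degrees.

**Lemma 5.** *Let $\delta_1,\dots,\delta_\ell$ be positive integers and let $B\ge2$. Consider $S$ real polynomials in $u_1,\dots,u_\ell$, all of whose monomials $\prod_vu_v^{\alpha_v}$ satisfy $\sum_v\alpha_v/\delta_v\le B$. Then the set $\Omega$ on which none of them vanishes has at most*

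$$\Big(\frac{8eB(S+\ell)}{\ell}\Big)^{\ell}\prod_v\delta_v$$

*connected components.*

**Proof.** Choose $R$ so that every component of $\Omega$ meets $(-R,R)^\ell$. Let $q=\prod_v\delta_v$, and let $\chi_v$ be the Chebyshev polynomial of degree $q/\delta_v$. Substitute $u_v=R\chi_v(w_v)$, and add the $\ell$ polynomials $1-\chi_v(w_v)^2$ to the list. All degrees are now at most $Bq$.

The zeros of the added polynomials include the faces of $[-1,1]^\ell$ and cut this cube into $\prod_v(q/\delta_v)$ open boxes. The substitution maps each box homeomorphically onto $(-R,R)^\ell$. So each box contains at least as many components of the new set as $\Omega$ has. Dividing Warren's bound $(8eBq(S+\ell)/\ell)^\ell$ by the number of boxes proves the lemma. □

The next lemma is the step that removes the logarithm.

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. Let $T_1,\dots,T_M$ be real trigonometric polynomials on $\mathbb T^s$, of degree at most $m_a\ge1$ in the $a$-th variable, and let*

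$$n\le\frac{c_0M}{s^2+\log(2+m_1\cdots m_s/M)}.$$

*Then there are signs $\omega_1,\dots,\omega_M\in\{\pm1\}$ such that, for all $c_j\in\mathbb R$ and $\vartheta_j\in\mathbb T^s$,*

$$\omega_l\sum_{j=1}^nc_jT_l(\vartheta_j)\le0\quad\text{for more than }M/4\text{ indices }l.$$

**Proof.** The case $n=0$ is trivial. At the cost of changing $c_0$, we may increase $n$ and $m_1$ so that $n=2^J\ge2$ and $m_1\cdots m_s\ge M\ge n$. Put $V=\prod_a(2m_a)$.

The *pattern* of $(c_j,\vartheta_j)_{j\le n}$ is the vector whose $l$-th entry is $+1$ if $\sum_jc_jT_l(\vartheta_j)>0$, and $-1$ otherwise. We estimate the number $P$ of patterns.

Choose one configuration for each pattern. After a translation of the torus, no coordinate of any chosen point equals $\pi$. The substitution $y=\tan(\vartheta/2)$ in each coordinate gives

$$T_l(\vartheta)=p_l(y)\Big/\prod_a(1+y_a^2)^{m_a},$$

where $p_l$ has degree at most $2m_a$ in the $a$-th variable. Absorb the denominators into the weights, and multiply the weights by a large constant. Each pattern is then the sign vector of the nonzero numbers

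$$\sum_{j=1}^nc_jp_l(y^j)-1,\qquad 1\le l\le M,\tag{9}$$

for some $c_j\in\mathbb R$ and $y^j\in\mathbb R^s$. These signs survive small perturbations of the points.

For $1\le i\le J$, at least $V2^{i-J}\ge2^i$ monomials $y^\alpha$ satisfy

$$\alpha_a\le2m_a2^{-(J-i)/s}\quad\text{for all }a.$$

Let $\mathcal P_i$ be the span of $2^i$ of them. After a perturbation we may assume that, for each $i$, interpolation from $\mathcal P_i$ is uniquely solvable at any $2^i$ of the points $y^1,\dots,y^n$.

We claim that there are $Q_i\in\mathcal P_i$ such that no $Q_i(y^j)$ vanishes and the $n$ *labels*

$$\big(\operatorname{sgn}Q_1(y^j),\dots,\operatorname{sgn}Q_J(y^j)\big),\qquad1\le j\le n,$$

are distinct. Suppose that the signs of $Q_1,\dots,Q_{i-1}$ divide the points into $2^{i-1}$ groups of equal size. Assign to $Q\in\mathcal P_i$ its medians on these groups, where a median is the mean of the two middle values. This map is continuous and odd, and $\dim\mathcal P_i>2^{i-1}$. By the Borsuk–Ulam theorem, all medians vanish for some $Q\ne0$. This $Q$ is positive on at most half of each group and negative on at most half. It vanishes at fewer than $2^i$ of the points, so adding a small element of $\mathcal P_i$ gives it any prescribed signs there. We can thus choose $Q_i$ to bisect every group exactly, and the claim follows by induction.

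Now regard the weights, the coordinates of the points and the coefficients of $Q_1,\dots,Q_J$ as variables. There are $\ell=(s+3)n-2$ of them. Let $\Omega$ be the set on which the $M$ polynomials (9) and the $n$ polynomials

$$\prod_{i=1}^JQ_i(y^j),\qquad1\le j\le n,\tag{10}$$

are all nonzero. On each component of $\Omega$, the signs of (9) and the label of each $y^j$ are constant. Permuting the pairs $(c_j,y^j)$ preserves (9) and permutes the distinct labels. Hence $\Omega$ has at least $n!\,P$ components.

We apply Lemma 5 with $\delta=1$ for each weight, $\delta=2m_a$ for the $a$-th coordinate of each point, and $\delta=2^{J-i}$ for each coefficient of $Q_i$. The weighted degree of (9) is at most $s+1$. That of (10) is at most

$$\sum_{i=1}^J\big(2^{-(J-i)}+s2^{-(J-i)/s}\big)\le2+2s^2.$$

So we may take $B=4s^2$. Moreover,

$$\prod_v\delta_v=V^n\prod_{i=1}^J2^{(J-i)2^i}\le(4V)^n,\qquad\frac{M+n+\ell}{\ell}\le\frac{3M}{n}.$$

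Since $n!\ge(n/e)^n$, we obtain

$$P\le\Big(\frac{4eV}{n}\Big)^n\Big(\frac{300s^2M}{n}\Big)^{(s+3)n}.$$

Put $u=M/n$. If $c_0$ is small enough, the hypothesis on $n$ gives

$$\frac{\log P}{M}\le\frac{\log(V/M)+(s+4)\log(300s^2u)}{u}<\frac18.$$

By Hoeffding's inequality, at most $2^Me^{-M/8}$ sign vectors lie within Hamming distance $M/4$ of a given one. So some $\omega$ differs from every pattern in more than $M/4$ places. This $\omega$ has the required property. □

To treat general spectra we quote two results of additive combinatorics. The Balog–Szemerédi–Gowers theorem [1,11] gives a subset $\Gamma'\subset\Gamma$ with $|\Gamma'|\ge cK^{-C}N$ and $|\Gamma'+\Gamma'|\le CK^C|\Gamma'|$. Freiman's theorem for torsion-free groups, with Chang's bounds [5], places such a set in a progression. Both results are presented in [21, Chapters 2 and 5]. Together they give the following statement.

**Lemma 7.** *There are absolute constants $c,C>0$ such that, for every $\Gamma$, some $\Gamma'\subset\Gamma$ with $|\Gamma'|\ge cK^{-C}N$ is contained in a set*

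$$\{v_0+l_1v_1+\dots+l_bv_b:\ l_a\in\mathbb Z,\ 0\le l_a<m_a\},\qquad v_0,\dots,v_b\in\mathbb Z^d,$$

*with $b\le CK^C$ and $m_1\cdots m_b\le\exp(CK^C)\,|\Gamma'|$.*

The exponential loss in Lemma 7 is harmless, since the volume enters Lemma 6 through its logarithm.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every $\phi\in L^2(\mathbb T^d)$ and every $n\le cK^{-C}N$ there is a nonzero $f\in\mathcal T(\Gamma)$ such that*

$$\|f-g\|_2>\tfrac12\|f\|_2\qquad\text{for all }g\in\mathcal N_n(\phi).$$

**Proof.** Take $\Gamma'$ from Lemma 7. Choose $\Lambda\subset\Gamma'$ with $M:=|\Lambda|\ge|\Gamma'|/2$ such that no two distinct elements of $\Lambda$ are opposite. The functions $u_k(x)=\sqrt2\cos(k\cdot x)$, $k\in\Lambda$, are orthonormal in $\mathcal T(\Gamma)$, with the convention $u_0=1$.

The function $y\mapsto\langle\phi(\cdot-y),u_k\rangle$ is a linear combination of $\cos(k\cdot y)$ and $\sin(k\cdot y)$. Writing $k=v_0+\sum_al_av_a$, we see that it equals

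$$T_k(v_0\cdot y,\ v_1\cdot y,\dots,v_b\cdot y),$$

where $T_k$ is a trigonometric polynomial on $\mathbb T^{b+1}$ of degrees at most $1,m_1,\dots,m_b$.

For suitable $c$ and $C$, Lemma 6 applies to these polynomials whenever $n\le cK^{-C}N$. Let $\omega_k$ be the resulting signs, and put $f=\sum_{k\in\Lambda}\omega_ku_k$. For every $g\in\mathcal N_n(\phi)$ we have $\omega_k\langle g,u_k\rangle\le0$ for more than $M/4$ indices $k$. Bessel's inequality gives

$$\|f-g\|_2^2>M/4=\|f\|_2^2/4.\qquad\square$$

Theorems 1 and 2 prove (2).

**Remark 1.** Both kinds of behavior in (2) occur.

For $\Gamma=\{\pm j^2:1\le j\le m\}$, the divisor bound gives $\mathcal E(\Gamma)\le Cm^{5/2}$, so $\log K\asymp\log m$. The proof of Theorem 2 with $s=1$, $M=m$ and $m_1=m^2$ gives $n(\Gamma,1/2)\ge cN/\log(eK)$. Thus, for fixed $\varepsilon$, the upper bound is sharp up to the factor $\log\log K$.

For the set $\Gamma$ of the $2d$ signed coordinate vectors, $N/3\le K\le N$. Two translates of $D$ with a common large weight represent every $f\in\mathcal T(\Gamma)$, because $\cos(t-\alpha)+\cos(t+\alpha)=2\cos\alpha\cos t$. Hence $n(\Gamma,\varepsilon)/N\le2/K$, and a power of $K$ is needed in the lower bound.

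**Remark 2.** If $\phi$ is even and $\hat\phi_k\ge0$ for all $k$, then $\langle\phi(\cdot-y),u_k\rangle=\hat\phi_ku_k(y)$. We may therefore choose the signs by applying Lemma 6 to the functions $u_k(y)$. The resulting $f$ satisfies Theorem 2 for all such $\phi$ at once. So the lower bound persists when a positive definite activation function is fitted to the target.

## 4. Approximation of function classes by FNNs

We begin with the classical case. For an integer $r\ge1$, let $W_p^r$ be the set of functions on $\mathbb T^d$ whose partial derivatives of order at most $r$ all have $L^p$ norm at most $1$.

**Theorem 3.** *There is a constant $c=c(r,d)>0$ such that, for every $\phi\in L^1(\mathbb T^d)$ and $n\ge1$, some $f\in W_\infty^r$ satisfies $\|f-g\|_1\ge cn^{-r/d}$ for all $g\in\mathcal N_n(\phi)$. Consequently, for $1\le q\le p\le\infty$,*

$$\inf_{\phi\in L^q}\ \sup_{f\in W_p^r}\ \inf_{g\in\mathcal N_n(\phi)}\|f-g\|_q\asymp n^{-r/d}.$$

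**Proof.** Let $m=\lceil C_dn^{1/d}\rceil$, and let $y_1,\dots,y_M$, $M=m^d$, be the uniform grid of step $2\pi/m$. Let $\mathcal V$ be the product de la Vallée Poussin kernel that reproduces polynomials of degree at most $m$ in each variable. It has degree at most $2m$ in each variable, and $\|\mathcal V\|_1\le3^d$.

If $C_d$ is large, Lemma 6 applies to $T_l(y)=(\mathcal V*\phi)(y_l-y)$ and yields signs $\omega_l$. Put

$$T=\sum_l\omega_l\Phi(\cdot-y_l),\qquad\Phi(x)=\prod_{a=1}^d\Big(\frac{\sin(mx_a/2)}{m\sin(x_a/2)}\Big)^2.$$

The functions $\Phi(\cdot-y_l)$ form a partition of unity. Hence $\|T\|_\infty\le1$, $T(y_l)=\omega_l$ and $\mathcal V*T=T$.

For $g\in\mathcal N_n(\phi)$, the polynomial $S=\mathcal V*(T-g)$ satisfies $|S(y_l)|\ge1$ for more than $M/4$ indices $l$. In one variable, the grid average of $|S|$ is at most $\|S\|_1+(2\pi/m)\|S'\|_1$. Applying this and Bernstein's inequality in each variable gives

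$$\frac14\le\frac1M\sum_l|S(y_l)|\le(1+4\pi)^d\|S\|_1\le(3+12\pi)^d\|T-g\|_1.$$

By Bernstein's inequality, $f=m^{-r}T$ lies in $W_\infty^r$. This proves the lower bound.

For the upper bound, take the largest $m$ with $(2m+1)^d\le n$. The grid translates of the Dirichlet kernel of $[-m,m]^d$ span all polynomials with that spectrum, and Jackson's theorem applies. □

We now return to the setting of [14], where the activation function is prescribed. Let $\phi\in L^2(\mathbb T^d)$ be even, with $\hat\phi_k>0$ for all $k$. Enumerate the pairs of opposite frequencies as $\pm k_1,\pm k_2,\dots$ so that $w_j:=\hat\phi_{k_j}$ is nonincreasing, and put

$$\Gamma_j:=\{\pm k_1,\dots,\pm k_j\},\qquad P_j:=P_{\Gamma_j}.$$

We assume that, for some $\gamma\ge\beta>1/2$,

$$c\,(i/j)^{\gamma}\le w_j/w_i\le C\,(i/j)^{\beta}\qquad(1\le i\le j).\tag{11}$$

This restricts the sizes of the coefficients but not their positions in $\mathbb Z^d$. It implies, for integers $B,n\ge1$,

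$$\sum_{k\notin\Gamma_{Bn}}\hat\phi_k^2\le CB^{1-2\beta}\,n\,w_n^2.\tag{12}$$

Fix $0<\theta\le1$ and define

$$W:=\Big\{f:\ \sum_k|\hat f_k|^2\hat\phi_k^{-2\theta}\le1\Big\},\qquad e_n:=\sup_{f\in W}\ \inf_{g\in\mathcal N_n(\phi)}\|f-g\|_2.$$

For continuous $\phi$ and $\theta=1/2$, the set $W$ is the unit ball of the reproducing kernel Hilbert space $\mathcal H_\phi$. For $\theta=1$ it is the convolution class of [9,10]. The Kolmogorov width $d_n$ of $W$ in $L^2$ is the least worst-case error attainable with an $n$-dimensional subspace. Since $W$ is an ellipsoid, (11) gives $d_n\asymp w_n^\theta$. From now on constants may depend on $\phi$ and $\theta$.

It is convenient to work with

$$b_n:=\sup_{\|\mu\|\le1}\ \inf_{g\in\mathcal N_n(\phi)}\|\phi*\mu-g\|_2.$$

For $f\in W$ and $t>0$, the part of $f$ with frequencies in $\{k:\hat\phi_k>t\}$ equals $\phi*h$ with $\|h\|_1\le\|h\|_2\le t^{\theta-1}$. The remaining part has norm at most $t^\theta$. Thus $e_n\le t^\theta+t^{\theta-1}b_n$, and letting $t$ decrease to $b_n$ gives

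$$e_n\le2b_n^\theta.\tag{13}$$

The following estimate uses the rounding of Beck and Fiala [3], in the randomized form of Deville and Tillé [8].

**Lemma 8.** *We have $b_{6n}\le Cw_n$.*

**Proof.** Translation is continuous in $L^2$, and atoms may be split. So it suffices to treat finite sums

$$\mu=\frac1n\sum_ip_is_i\delta_{x_i},\qquad s_i=\pm1,\quad0<p_i<1,\quad\sum_ip_i\le n.$$

Put $u_i=s_i(I-P_n)\phi(\cdot-x_i)$. These functions have a common norm $R$, and $R^2\le Cnw_n^2$ by (12).

Suppose that $q\ge4n+2$ coordinates of the current vector $p$ lie strictly between $0$ and $1$. Consider the vectors $v$ supported on these coordinates with

$$\sum_iv_i=0,\qquad\sum_iv_is_iP_n\phi(\cdot-x_i)=0.$$

They form a space of dimension at least $q-2n-1\ge q/2$. The quadratic form $\|\sum_iv_iu_i\|_2^2$ has trace at most $qR^2$ on this space. Hence it is at most $2R^2$ at some unit vector $v$.

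The line $p+\mathbb Rv$ meets the unit cube in a segment. Move $p$ to a random endpoint of this segment, with probabilities chosen so that the mean displacement is zero. At least one more coordinate becomes $0$ or $1$. We repeat this step as long as possible.

The final vector $p'$ has at most $4n+1$ fractional coordinates and at most $n$ coordinates equal to $1$. By the orthogonality of martingale increments,

$$\mathbb E\Big\|\sum_i(p_i'-p_i)u_i\Big\|_2^2\le2R^2\,\mathbb E|p'-p|^2\le2R^2\,\mathbb E|p'|^2\le2R^2n,$$

where $p$ is the initial vector. The network $n^{-1}\sum_ip_i's_i\phi(\cdot-x_i)$ has at most $6n$ neurons and the same projection under $P_n$ as $\phi*\mu$. For some outcome its error is at most $R\sqrt{2/n}\le Cw_n$. □

The last theorem decides for which activation functions free centers are better than every linear method.

**Theorem 4.** *Under assumption (11), we have $e_n\le Cd_n$, and the following statements hold.*

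*(i) $e_n\asymp d_n$ if and only if $\sup_jK(\Gamma_j)<\infty$.*

*(ii) $e_n=o(d_n)$ if and only if $K(\Gamma_j)\to\infty$.*

**Proof.** The bound $e_n\le Cd_n$ follows from (11), (13) and Lemma 8.

*Bounded $K$ prevents a gain.* Suppose that $K(\Gamma_j)\le K_1$. By Theorem 2 there are a constant $c_1=c_1(K_1)\in(0,1]$ and an $f\in\mathcal T(\Gamma_j)$ of norm $1$ whose distance from $\mathcal N_n(\phi)$ is at least $1/2$, where $n=\lfloor c_1j\rfloor$. Since $w_j^\theta f\in W$, condition (11) gives

$$e_n\ge w_j^\theta/2\ge c(K_1)\,d_n.$$

Using this for all $j$ proves the "if" part of (i). Using it along a subsequence proves the "only if" part of (ii).

*Large $K$ produces a gain.* We claim that for every $\varepsilon>0$ there are an integer $B$ and a number $K_0$ such that

$$K(\Gamma_j)\ge K_0\ \text{ for some }j\in[Bn,2Bn]\quad\Longrightarrow\quad b_{7n}\le C\varepsilon w_n,\tag{14}$$

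with $C$ independent of $\varepsilon$. Assume this for the moment. If $K(\Gamma_j)\to\infty$, then (11), (13) and (14) give $e_n/d_n\to0$. If $K(\Gamma_j)$ is only unbounded, taking $n=\lfloor j/B\rfloor$ gives $\liminf e_n/d_n=0$. These are the two remaining implications.

To prove (14), define for trigonometric polynomials $f$

$$Uf:=w_n\sum_{k\notin\Gamma_n}\frac{\hat f_k}{\hat\phi_k}e^{ik\cdot x},$$

and let $\mathcal F$ consist of those $f$ with $\|f\|_\infty\le1$ and $\|Uf\|_2\le1$. For $j\ge Bn$ and $f\in\mathcal F$,

$$\|f-P_jf\|_2\le w_j/w_n\le CB^{-\beta}.$$

Suppose that $\rho_n(\mathcal F)>\varepsilon$, and choose points $x_1,\dots,x_n$ that witness this. Put $Z_k=\sum_{l=1}^nz_le^{ik\cdot x_l}$, so that $\mathbb E|Z_k|^2=n$. For any integer $B_1\ge1$, inequality (6) holds with

$$\xi_1^2=\sum_{k\in\Gamma_{B_1n}}|Z_k|^2,\qquad\xi_2^2=w_n^{-2}\sum_{k\notin\Gamma_{B_1n}}\hat\phi_k^2|Z_k|^2.$$

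Here $\mathbb E\xi_1^2\le2B_1n^2$, and $\mathbb E\xi_2^2\le CB_1^{1-2\beta}n^2$ by (12). Fix $B_1=B_1(\varepsilon)$ so large that $\mathbb E\xi_2\le\varepsilon n/4$. Since $|\Gamma_j|\le4Bn$, Lemma 3 with $\Gamma=\Gamma_j$ and $\rho=\varepsilon$ gives

$$e^{-512B_1/\varepsilon^2}\le CB^{-\beta}+(16B/\varepsilon^2)^{5/4}K_0^{-1/4}.$$

This is false if we choose first $B$ and then $K_0$ large enough. With these choices, $\rho_n(\mathcal F)\le\varepsilon$.

Now let $\|\mu\|\le1$. By Lemma 4 there is a measure $\nu$ on at most $n$ points such that, for all trigonometric polynomials $f$,

$$\Big|\int f\,d(\mu-\nu)\Big|\le3\varepsilon\max\{\|f\|_\infty,\|Uf\|_2\}.$$

Apply the Hahn–Banach theorem to the graph of $U$ in $C(\mathbb T^d)\times L^2$. It gives a measure $\mu'$ and a function $h\in L^2$ with $\|\mu'\|+\|h\|_2\le3\varepsilon$ and

$$\int f\,d(\mu-\nu)=\int f\,d\mu'+\langle Uf,h\rangle.$$

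Taking $f=\phi*T$ for arbitrary trigonometric polynomials $T$, we find that

$$\phi*\mu=\phi*\nu+\phi*\mu'+w_n(I-P_n)h.$$

The first term on the right lies in $\mathcal N_n(\phi)$, and the last has norm at most $3\varepsilon w_n$. By Lemma 8, the middle term is within $C\varepsilon w_n$ of $\mathcal N_{6n}(\phi)$. This proves (14) and the theorem. □

**Remark 3.** The criterion is easy to apply.

Suppose that $\hat\phi_k\asymp(1+|k|)^{-s}$ with $s>d/2$, as for periodic Matérn kernels. Then $\Gamma_j$ lies in a cube of volume $O(j)$, so $K(\Gamma_j)$ is bounded and free centers gain at most a constant. The same holds on the circle whenever (11) holds and $\hat\phi_k$ decreases with $|k|$.

For the Korobov kernel, $\hat\phi_k=\prod_a\max\{1,|k_a|\}^{-r}$ with $r>1/2$. Here $\Gamma_j$ is covered by the boxes $\{|k_a|\le2^{s_a}\}$ with $s\in\mathbb Z_{\ge0}^d$ and $|s|_1=\ell$, where $j\asymp2^\ell\ell^{d-1}$. Four such boxes, with indices $s^1,\dots,s^4$, contribute at most

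$$C\,2^{4\ell-\sum_a\max_is^i_a}\le C\,2^{3\ell-\frac12\max_i|s^i-s^1|_1}$$

additive quadruples. Summing gives $\mathcal E(\Gamma_j)\le C2^{3\ell}\ell^{d-1}$, so $K(\Gamma_j)\ge c(\log j)^{2(d-1)}$. For $\theta=1$, the rate $n^{-r}(\log n)^{r(d-1)}$ stated in [10] is therefore sharp when $d=1$ and not sharp when $d\ge2$.

**Remark 4.** We have used the question of [14] but none of its estimates. Theorem 1 of that paper needs a correction, since its proof uses $|\int h|$ where $\int|h|$ is required. Indeed, a nonzero polynomial of degree $n$ that vanishes at the $n$ centers is orthogonal in $\mathcal H_\phi$ to every network with those centers, and it violates the stated bound when the mesh is fine.

## References

[1] A. Balog, E. Szemerédi, A statistical theorem of set addition, Combinatorica 14 (1994) 263–268.

[2] A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inf. Theory 39 (1993) 930–945.

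[3] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Appl. Math. 3 (1981) 1–8.

[4] S.G. Bobkov, F. Götze, C. Houdré, On Gaussian and Bernoulli covariance representations, Bernoulli 7 (2001) 439–451.

[5] M.-C. Chang, A polynomial bound in Freiman's theorem, Duke Math. J. 113 (2002) 399–419.

[6] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, Probab. Theory Related Fields 143 (2009) 1–40.

[7] G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Syst. 2 (1989) 303–314.

[8] J.-C. Deville, Y. Tillé, Efficient balanced sampling: the cube method, Biometrika 91 (2004) 893–912.

[9] D. Dũng, V.N. Huy, Approximation by linear combinations of translates of a single function, arXiv:2012.08086.

[10] D. Dũng, C.A. Micchelli, Multivariate approximation by translates of the Korobov function on Smolyak grids, J. Complexity 29 (2013) 424–437.

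[11] W.T. Gowers, A new proof of Szemerédi's theorem for arithmetic progressions of length four, Geom. Funct. Anal. 8 (1998) 529–551.

[12] L. Guth, N.H. Katz, On the Erdős distinct distances problem in the plane, Ann. of Math. 181 (2015) 155–190.

[13] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[14] S. Lin, X. Guo, F. Cao, Z. Xu, Approximation by neural networks with scattered data, Appl. Math. Comput. 224 (2013) 29–35.

[15] V. Maiorov, Almost optimal estimates for best approximation by translates on a torus, Constr. Approx. 21 (2005).

[16] Y. Makovoz, Random approximants and neural networks, J. Approx. Theory 85 (1996) 98–109.

[17] H.N. Mhaskar, C.A. Micchelli, Degree of approximation by neural and translation networks with a single hidden layer, Adv. Appl. Math. 16 (1995) 151–183.

[18] I. Nourdin, G. Peccati, Stein's method on Wiener chaos, Probab. Theory Related Fields 145 (2009) 75–118.

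[19] T. Rothvoss, Constructive discrepancy minimization for convex sets, SIAM J. Comput. 46 (2017) 224–234.

[20] V.N. Sudakov, Typical distributions of linear functionals in finite-dimensional spaces of high dimension, Soviet Math. Dokl. 19 (1978) 1578–1582.

[21] T. Tao, V. Vu, Additive Combinatorics, Cambridge University Press, Cambridge, 2006.

[22] V. Temlyakov, On the entropy numbers of the mixed smoothness function classes, arXiv:1602.08712.

[23] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167–178.
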